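\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{One Short Proof of Four Source-Channel Theorems for Phase-Incoherent
Multiple-User Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two correlated memoryless sources $(U,V)$ with finite alphabets are to be sent over a
Gaussian network whose phase shifts are fixed and unknown to the transmitters. Under
restrictions on the gains, Ebrahimzadeh Saffar, Haj Mirza Alian and Mitran gave matching
necessary and sufficient conditions for four such networks: the multiple access relay
channel with non-causal or with causal one-way cooperation, the interference channel, and
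the interference relay channel. We derive all four results from one short argument. Our
gain conditions are the same or weaker, except that we correct the direction of the strong
interference inequalities; the interference channel statement is false as printed. The
converse gives the incoming links random signs. The direct part has one tree code, one
decoding rule and one union bound. It uses no binning, no backward decoding, no earlier
multiuser coding theorem and no knowledge of the phases at any node. Under the same gain
conditions, separate Slepian--Wolf and channel coding is then seen to suffice for the three
relay networks. For the interference channel it suffices under one further entropy
inequality, which cannot be dropped.
\end{abstract}

\section{Introduction}

Wireless transmitters rarely know the phases with which their signals arrive. If the
phases stay fixed during a transmission, the network is a compound channel \cite{BBT}: one
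code has to work for every phase vector $\theta$. This matters for correlated sources. In
general, correlation between the sources can be turned into useful correlation between the
channel inputs, so that separate source and channel coding is suboptimal \cite{CES}. On the
Gaussian multiple access channel (MAC), phase incoherence (PI) removes this advantage. With
noise power $N$ and
\[
C(Q)=\log_2(1+Q/N),
\]
the result of Abi Abdallah, Knopp and Caire \cite{AKC} reads as follows.

\begin{theorem}[Reliable communication over a PI-MAC]\label{th:mac}
Let the two encoders have powers $P_1,P_2$ and gains $g_1,g_2$. The inequalities
\[
H(U|V)\le C(g_1^2P_1),\qquad H(V|U)\le C(g_2^2P_2),\qquad H(U,V)\le C(g_1^2P_1+g_2^2P_2)
\]
are necessary for reliable communication, and their strict forms are sufficient.
\end{theorem}

Murin, Dabora and G\"und\"uz \cite{MDG} proved an analogue for the multiple access relay
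channel (MARC) with i.i.d.\ phase fading and strong links to the relay. The main result of
Ebrahimzadeh Saffar, Haj Mirza Alian and Mitran \cite[Theorems 3--6]{SAM} consists of four
theorems of this type, each under its own gain conditions. They concern
\begin{itemize}
\item the MARC with unidirectional cooperation (UC-MARC) in which the first encoder knows
the second source non-causally (UNCC-MARC);
\item the UC-MARC in which the first encoder overhears the second causally (UCC-MARC);
\item the interference channel (IC) with strong interference;
\item the interference relay channel (IRC).
\end{itemize}
All our comparisons and corrections refer to the arXiv text \cite{SAM}. We have not checked
them against the later journal article \cite{SAM14}.

The proofs in \cite{SAM} go network by network. For the relay networks, the converses
single-letterize Fano's inequality and then solve a max--min problem over input laws. The
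direct parts combine Slepian--Wolf coding with three different block Markov schemes, decoded
forward at the relay and backward at the destinations. The error analysis is left to
standard random coding arguments, and the step from a fixed $\theta$ to one code for all
$\theta$ is not spelled out. The IC is reduced to Theorem~\ref{th:mac}. The related
separation proofs in \cite{MDG,SKM} also rest on Slepian--Wolf and block Markov coding.

We replace these arguments by one theorem on acyclic networks. In each block, every node
sends a fresh Gaussian codeword indexed by the whole past of its sources, up to a lag. A
wrong guess about the past then stays wrong in all later blocks, and those blocks eliminate
wrong guesses faster than the sources create new ones. A node therefore decodes correctly if
it waits long enough, whether it is a relay, a cooperating encoder or a destination. What
remains for each network is a comparison of received powers and, when there are two
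destinations, one simulation argument. The only outside tools are Fano's inequality, the
Gaussian maximum entropy bound, the law of large numbers and the sizes of typical sets. The
Slepian--Wolf theorem enters afterwards, only to put the code in separated form.
Theorem~\ref{th:mac} is not used.

Two qualifications concern the IC. The strong interference inequalities are printed in the
wrong direction in \cite{SAM}, and we prove the corrected statement. Also, separate coding
need not attain the whole region of the IC; we show that it suffices when $H(U,V)$ is, in
addition, below the sum of the two direct-link capacities. Section~\ref{sec:ic} gives an
example for each point.

The ingredients have clear precedents. Indexing codewords by source sequences, without
binning, follows Tuncel \cite{Tun} and G\"und\"uz, Erkip, Goldsmith and Poor
\cite{GEGP1,GEGP2}; the last paper treats relay networks with one source. Indexing by the
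whole past and sorting errors by their first wrong position is the classical tree code
method, used for two correlated sources in \cite{CDS} and for fading channels in \cite{KD}.
General decode-forward schemes for several independent messages are developed in
\cite{Xie,PX}. Replacing a compound channel by a finite grid goes back to \cite{BBT,RV}.
Cancelling correlations by averaging is familiar from ergodic phase fading \cite{KGG,AKC}
and is applied to fixed time offsets in \cite{SKM}. The simulation of one receiver by
another is Sato's \cite{Sato}, and the alignment of phases that it needs for the IRC is from
\cite{SAM}. Our contribution is to combine these ideas into a single proof.

Section~\ref{sec:models} gives the models and a key lemma. Section~\ref{sec:net} proves the
network theorem, and Sections~\ref{sec:nc}--\ref{sec:irc} deduce the four results.
Section~\ref{sec:end} concludes.

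\section{Network Models and a Key Lemma}\label{sec:models}

The pairs $(U_i,V_i)$ are i.i.d.\ on a finite alphabet, and logarithms are to base 2. A
\emph{network} is a finite acyclic directed graph in which each node observes some subset of
$\{U,V\}$. A node with an incoming link is a \emph{listener}. Listener $v$ receives
\begin{equation}\label{eq:channel}
Y_v=\sum_{t\to v}g_{tv}e^{j\theta_{tv}}X_t+Z_v .
\end{equation}
The gains $g_{tv}\ge0$ are known, and the phases $\theta=(\theta_{tv})$ are arbitrary and
constant in time. The noise samples are $\CN(0,N)$, independent of each other and of the
sources. Transmitter $t$ has power $P_t>0$. We write
\[
p_{tv}=g_{tv}^2P_t .
\]
A \emph{destination} is a listener that observes no source and has no outgoing link.

\subsection{Multiple Access Relay Channels}

Encoder 1 observes $U$ and encoder 2 observes $V$. Both are linked to a relay $r$, and all
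three are linked to a destination $d$, which wants both sources. We abbreviate
$g_{td},p_{td}$ to $g_t,p_t$. In the PI-UNCC-MARC, encoder 1 also observes $V$. In the
PI-UCC-MARC there is instead a link from encoder 2 to encoder 1, of gain $g_{21}$.

\subsection{Interference Channel and Interference Relay Channel}

In the PI-IC, encoders 1 and 2 observe $U$ and $V$ respectively and are linked to two
destinations. Destination $d_1$ wants $U$ and destination $d_2$ wants $V$. The PI-IRC adds
a relay $r$ that hears both encoders and is heard by both destinations. In these two
networks, $g_{ti},\theta_{ti},p_{ti}$ with $i\in\{1,2\}$ refer to the link from $t$ to $d_i$.

\subsection{Key Lemma}

Consider one listener with $m$ incoming links, during $n$ channel uses. Let
$x_t\sim\CN(0,P_tI_n)$, $1\le t\le m$, and $z\sim\CN(0,NI_n)$ be independent. Put
\[
s_\theta(x)=\sum_t g_te^{j\theta_t}x_t,\qquad y_\theta=s_\theta(x)+z,\qquad
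Q_J=\sum_{t\in J}g_t^2P_t .
\]

\begin{definition}
Given a finite set $\Phi$ of phase vectors and a radius $\rho$, a tuple of codewords $x'$
\emph{fits} a vector $y$ if $\|y-s_\phi(x')\|\le\rho\sqrt n$ for some $\phi\in\Phi$.
\end{definition}

This test does not use $\theta$. The lemma shows that it works for all $\theta$ at once.

\begin{lemma}\label{lem:key}
For every $\epsilon>0$ there are $\Phi$ and $\rho$, independent of $n$, and events $G_n$
determined by $(x,z)$, with $\Pr(G_n)\to1$, such that:
\begin{enumerate}
\item[(a)] On $G_n$, the tuple $x$ fits $y_\theta$ for every $\theta$.
\item[(b)] If $x'$ is obtained from $x$ by redrawing the codewords $x_t$, $t\in J$,
independently of everything else, then for large $n$
\[
\Pr(G_n,\text{ and $x'$ fits $y_\theta$ for some }\theta)\le 2^{-n(C(Q_J)-\epsilon)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Scale so that $N=1$. Take $\delta\in(0,1)$ with $e^{16\delta}<2^\epsilon$, and set
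$\rho=1+2\delta$. Choose $\Phi$ so that each $\theta$ has a neighbor $\psi\in\Phi$ with
$\sum_t2g_t\sqrt{P_t}\,|e^{j\theta_t}-e^{j\psi_t}|\le\delta$. For $\psi,\phi\in\Phi$ and
$J\subseteq\{1,\dots,m\}$, the vector
\[
w=y_\psi-\sum_{t\notin J}g_te^{j\phi_t}x_t
\]
has i.i.d.\ Gaussian entries of variance at least $1+Q_J$. Let $G_n$ be the event that
\[
\|z\|\le(1+\delta)\sqrt n,\qquad \|x_t\|\le2\sqrt{nP_t},\qquad
\|w\|^2\ge n(1-\delta)(1+Q_J)
\]
for all $t$ and each of these finitely many $w$. The law of large numbers gives
$\Pr(G_n)\to1$. On $G_n$, every $\theta$ and its neighbor $\psi$ satisfy
$\|y_\theta-y_\psi\|\le\delta\sqrt n$. Taking $\phi=\psi$ proves (a).

If $G_n$ holds and $x'$ fits some $y_\theta$, then for some $\psi,\phi\in\Phi$ the vector
$y_\psi-s_\phi(x')=w-\xi$ has norm at most $(1+3\delta)\sqrt n$. Here
$\xi=\sum_{t\in J}g_te^{j\phi_t}x'_t\sim\CN(0,Q_JI_n)$ is independent of $(x,z)$. Fix
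$\psi,\phi$ and $(x,z)\in G_n$. By Markov's inequality and a Gaussian integral, this has
probability at most
\[
e^{n(1+3\delta)^2}\,\EE_\xi\, e^{-\|w-\xi\|^2}
=\frac{e^{n(1+3\delta)^2-\|w\|^2/(1+Q_J)}}{(1+Q_J)^n}
\le\frac{e^{16\delta n}}{(1+Q_J)^n}.
\]
Summing over the $|\Phi|^2$ pairs $(\psi,\phi)$ proves (b).
\end{proof}

\section{Phase-Incoherent Acyclic Networks}\label{sec:net}

\subsection{Preliminaries}

\begin{definition}
A code of length $k$ sends $k$ source pairs in $k$ channel uses. Each input symbol of a node
is a function of the source sequences it observes and of its past outputs, and
$\EE\|X_t\|^2\le kP_t$ for every $\theta$. A listener \emph{reliably recovers} a set of
sources if, along a sequence of codes with $k\to\infty$, its probability of error on them
tends to zero uniformly in $\theta$. Communication is \emph{reliable} if one sequence of
codes lets every destination reliably recover what it wants.
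\end{definition}

In all converses, the destinations may know $\theta$ and may randomize, and the other
listeners may know the phases of their own incoming links. In all direct parts, no node
knows any phase.

Let $E$ be a nonempty subset of $\{U,V\}$, written $U$, $V$ or $UV$, and put
\[
H_U=H(U|V),\qquad H_V=H(V|U),\qquad H_{UV}=H(U,V).
\]
We say that a listener \emph{carries} both sources, and that any other node carries the
sources it observes. Define
\[
Q_v(E)=\sum_{\substack{t\to v\\ t\text{ carries a source in }E}}p_{tv},
\]
and call $Q_v=(Q_v(U),Q_v(V),Q_v(UV))$ the \emph{profile} of $v$. Finally, let $c_E$ be the
minimum of $C(Q_v(E))$ over the listeners $v$ that observe no source in $E$.

\begin{theorem}[Reliable communication over an acyclic network]\label{th:net}
Consider a network with at least one destination.
\begin{enumerate}
\item[(a)] If a destination $d$ reliably recovers the sources in $E$, then
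$H_E\le C(Q_d(E))$.
\item[(b)] If $H_E<c_E$ for $E=U,V,UV$, then one sequence of codes lets every listener
reliably recover both sources.
\end{enumerate}
\end{theorem}

\subsection{Converse}

Draw the phases of the links into $d$ independently and uniformly from $\{0,\pi\}$, and fix
all other phases. No input depends on these random signs or on $Z_d$. Let $S$ denote the
source sequences in $E$, and $S'$ the remaining one, if any. Obtain $Y'$ from $Y_d$ by
deleting in \eqref{eq:channel} the terms of the nodes that carry no source in $E$. The
deleted terms are functions of $(S',\theta)$. The signs cancel all cross terms, so
$\EE\|Y'\|^2\le k(N+Q_d(E))$. Therefore
\[
kH_E-o(k)\le I(S;Y'\mid S',\theta)\le h(Y')-h(Z_d)\le kC(Q_d(E)).
\]
The first step is Fano's inequality. The second holds because $Z_d$ is independent of the
sources, the phases and the inputs. The third is the Gaussian maximum entropy bound. This
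proves (a).\qed

\subsection{Achievability}

\emph{Parameters.} The hypotheses survive a slight reduction of every power $P_t$ to some
$P_t'<P_t$. Within this proof, $Q_v$ and $c_E$ are computed from the $P'_t$. Choose numbers
$R_E$ and $\epsilon>0$ with
\[
H_E<R_E\le c_E-2\epsilon .
\]
Put $R_\emptyset=0$ and $R=\max_ER_E$, and take an integer $\Lambda>1+R/\epsilon$. Give
node $v$ the \emph{lag} $\ell_v=\Lambda^{D(v)}$, where $D(v)$ is the length of the longest
directed path ending at $v$. Let $L$ be the largest lag, and take $B$ with
$(1+L/B)H_E<R_E$ for all nonempty $E$. These numbers stay fixed as $k\to\infty$.

Cut the source sequence into $B$ \emph{pieces} of lengths $\lfloor k/B\rfloor$ or
$\lceil k/B\rceil$; pieces with index above $B$ are empty. Use $B+L$ \emph{blocks} of
$n=\lfloor k/(B+L)\rfloor$ channel uses. Let $T_i$ be the jointly typical set for piece $i$.
It contains that piece with probability tending to one. By the choice of $B$ and the usual
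size bounds \cite[Sec.~15.2]{CT}, for a small enough tolerance, large $k$ and every $E$,
\begin{equation}\label{eq:count}
\text{at most $2^{nR_E}$ members of $T_i$ agree with a given member on the sources outside $E$.}
\end{equation}

\emph{Encoding.} The \emph{label} of node $t$ in block $b$ consists of pieces
$1,\dots,b-\ell_t$ of the sources it carries; it is empty if $b\le\ell_t$. For each
transmitter $t$, block and possible label, draw an independent $\CN(0,P'_tI_n)$ codeword.
Each transmitter sends the codeword of its label, using its current estimate if it is a
listener. It sends zero instead if that codeword has energy above $nP_t$, so the power
constraints always hold.

\emph{Decoding.} A \emph{candidate} is an element of $T_1\times\dots\times T_B$. It
determines a codeword for every transmitter and block. Just before block $b$, listener $v$
picks a candidate that agrees with the sources it observes and whose codewords fit its
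received vector in each of blocks $1,\dots,b-1$, using the test of Lemma~\ref{lem:key}. If
there is none, it picks an arbitrary candidate. Its estimate is pieces $1,\dots,b-\ell_v$ of
this candidate. At $b=B+L$ the estimate covers all pieces.

\emph{Error analysis.} Consider the ideal system in which every transmitter always sends
the codeword of its true label. Let $G$ be the event that all pieces are typical, all true
codewords have energy at most $nP_t$, and $G_n$ holds at every listener in every block. Then
$\Pr(G)\to1$. Call a candidate an \emph{impostor} for $(v,b)$ if it agrees with the sources
that $v$ observes, is wrong in one of pieces $1,\dots,b-\ell_v$, and for some $\theta$ fits
at $v$ in blocks $1,\dots,b-1$ of the ideal system.

On $G$ the true sequence always fits, by Lemma~\ref{lem:key}(a). If also there is no
impostor, induction on $b$ shows that, for every $\theta$, the real system coincides with
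the ideal one and all estimates are correct.

It remains to rule out impostors. Fix a typical source sequence, a listener $v$ and a block
$b>\ell_v$. Put $\ell=\ell_v/\Lambda$, so that $\ell_t\le\ell$ whenever $t\to v$. Only
pieces $1,\dots,b-1$ of a candidate affect the tests so far, so we count these prefixes. Let
$E_i$ be the set of sources on which the candidate is wrong somewhere in pieces
$1,\dots,i$. For an impostor, $E_i$ contains no source observed by $v$, and it is nonempty
for $i\ge b-\ell_v$. Fix one of the at most $4^b$ such sequences $(E_1,\dots,E_{b-1})$.
\begin{itemize}
\item By \eqref{eq:count}, at most $\prod_{i<b}2^{nR_{E_i}}$ prefixes have this sequence.
\item Let $i<b-\ell$ and $E_i\ne\emptyset$. In block $i+\ell$, such a prefix gives a wrong
label, and hence an independent codeword, to every $t\to v$ that carries a source in $E_i$.
So Lemma~\ref{lem:key}(b) applies with $Q_J\ge Q_v(E_i)$. The probability that in this
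block $G_n$ holds and the prefix fits for some $\theta$ is at most
$2^{-n(R_{E_i}+\epsilon)}$.
\end{itemize}
Different blocks of the ideal system use independent codebooks and noise, so these
probabilities multiply. In the union bound, an index $i<b-\ell$ thus contributes a factor
$1$ if $E_i=\emptyset$, and a factor $2^{-n\epsilon}$ otherwise. The second case occurs at
least $\ell_v-\ell=(\Lambda-1)\ell$ times. Each of the last $\ell$ indices contributes at
most $2^{nR}$. Hence
\[
\Pr(G,\text{ and there is an impostor for }(v,b))\le
4^b\,2^{n\ell(R-(\Lambda-1)\epsilon)}\longrightarrow0 .
\]
The number of pairs $(v,b)$ is fixed. So the \emph{failure event}, that $G$ fails or some
impostor exists, has vanishing probability. Choose codebooks for which its conditional
probability is at most its average. The failure event does not depend on $\theta$, so these
codebooks serve all phases. This proves (b).\qed

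\medskip
By \emph{separate coding} we mean a Slepian--Wolf source code followed by a channel code,
designed for two independent uniform messages, that delivers both messages to every
destination.

\begin{corollary}[Separation]\label{cor:sep}
In Theorem~\ref{th:net}(b), separate coding suffices if also
\begin{equation}\label{eq:sep}
H(U,V)<c_U+c_V .
\end{equation}
\end{corollary}

\begin{proof}
For $R_1\in(H_U,c_U)$ and $R_2\in(H_V,c_V)$, the sum $R_1+R_2$ takes every value in
$(H_U+H_V,\,c_U+c_V)$. Since $H_U+H_V\le H_{UV}<c_U+c_V$, we can also arrange
$H_{UV}<R_1+R_2<c_{UV}$.

The proof above used the sources only through the sets $T_i$. It therefore applies to two
independent uniform bit strings of lengths $\lceil kR_1\rceil$ and $\lceil kR_2\rceil$: let
$T_i$ contain all pairs of $i$th pieces, and replace $(H_U,H_V,H_{UV})$ by
$(R_1,R_2,R_1+R_2)$. This gives the channel code.

The Slepian--Wolf theorem \cite{SW} states that if $R_1>H(U|V)$, $R_2>H(V|U)$ and
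$R_1+R_2>H(U,V)$, then the sources can be encoded separately into strings of these lengths
and recovered jointly with vanishing error probability. Adding independent uniform masks
modulo 2 makes the two strings independent and uniform. For some fixed masks the failure
event is no more likely than on average, and we make those masks part of the source code.
\end{proof}

\section{UC-MARC with Non-Causal Side Information}\label{sec:nc}

In this section and the next, $\sigma=p_1+p_2+p_r$. Profiles are compared entry by entry.
The following is \cite[Theorem 3]{SAM}.

\begin{theorem}[Reliable communication over a PI-UNCC-MARC]\label{th:nc}
Assume
\begin{equation}\label{eq:gain}
p_{1r}\ge p_1+p_r,\qquad p_{1r}+p_{2r}\ge\sigma .
\end{equation}
Then the inequalities
\begin{equation}\label{eq:marc}
H(U|V)\le C(p_1+p_r),\qquad H(U,V)\le C(\sigma)
\end{equation}
are necessary for reliable communication. Their strict forms are sufficient, even with
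separate coding.
\end{theorem}

\begin{proof}
Encoder 1 and the relay carry both sources, so
\[
Q_d=(p_1+p_r,\ \sigma,\ \sigma),\qquad Q_r=(p_{1r},\ p_{1r}+p_{2r},\ p_{1r}+p_{2r}).
\]
Necessity is Theorem~\ref{th:net}(a). Condition \eqref{eq:gain} says that $Q_r\ge Q_d$, so
$c_U=C(p_1+p_r)$ and $c_V=c_{UV}=C(\sigma)$. The strict form of \eqref{eq:marc} therefore
gives both the hypothesis of Theorem~\ref{th:net}(b) and \eqref{eq:sep}.
\end{proof}

\section{UC-MARC with Causal Side Information}\label{sec:c}

\begin{theorem}[Reliable communication over a PI-UCC-MARC]\label{th:c}
Assume \eqref{eq:gain} and
\begin{equation}\label{eq:coop}
1+p_{21}/N\ge2^{-H(U|V)}(1+\sigma/N).
\end{equation}
Then \eqref{eq:marc} is necessary for reliable communication. Its strict form is
sufficient, even with separate coding.
\end{theorem}

\begin{proof}
Encoder 1 is now a listener, so it still carries both sources. Thus $Q_d$, $Q_r$ and the
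converse are unchanged. Since encoder 1 observes $U$, only $c_V$ changes: it becomes
$\min\{C(\sigma),C(p_{21})\}$. By \eqref{eq:coop} and the strict form of \eqref{eq:marc},
\[
c_V\ge C(\sigma)-H(U|V)>H(V).
\]
Hence $c_V>H(V|U)$ and $c_U+c_V>H(U,V)$, so Theorem~\ref{th:net}(b) and
Corollary~\ref{cor:sep} apply.
\end{proof}

\begin{remark}
This contains \cite[Theorem 4]{SAM}, whose first entropy bound we read, as its proof does,
with both powers divided by $N$. In place of the second inequality of \eqref{eq:gain}, that
theorem assumes $g_{2r}^2P_1\ge g_1^2P_1+g_2^2P_1+g_r^2P_r$, which may be a misprint for
$p_{2r}\ge\sigma$. Either reading gives $p_{2r}\ge p_2$, and adding this to the first
inequality of \eqref{eq:gain} gives the second.
\end{remark}

\begin{corollary}[The cooperative MACs; {\cite[Corollaries 1 and 2]{SAM}}]
If the relay is removed, Theorems~\ref{th:nc} and~\ref{th:c} hold with $p_r=0$ and without
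assumption \eqref{eq:gain}.
\end{corollary}

\begin{proof}
The same proofs apply, with no profile $Q_r$ to check.
\end{proof}

\section{Interference Channel}\label{sec:ic}

The next statement is \cite[Theorem 5]{SAM} with its gain conditions corrected; see
Remark~\ref{rem:sign}.

\begin{theorem}[Reliable communication over a PI-IC]\label{th:ic}
Assume strong interference, that is, $g_{12}\ge g_{11}>0$ and $g_{21}\ge g_{22}>0$. Then
the inequalities
\begin{gather}
H(U|V)\le C(p_{11}),\qquad H(V|U)\le C(p_{22}),\label{eq:ic1}\\
H(U,V)\le\min\{C(p_{11}+p_{21}),\ C(p_{12}+p_{22})\}\label{eq:ic2}
\end{gather}
are necessary for reliable communication, and their strict forms are sufficient. If in
addition $H(U,V)<C(p_{11})+C(p_{22})$, then separate coding suffices.
\end{theorem}

\subsection{Converse}

One lemma serves both networks with two destinations. For the IC, set $g_{r1}=g_{r2}=0$ and
$p_{r2}=0$.

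\begin{lemma}\label{lem:sim}
In a PI-IC or PI-IRC, suppose that $g_{11}=\alpha g_{12}$ and $g_{r1}=\alpha g_{r2}$ with
$0\le\alpha\le1$. Then reliable communication implies $H(U,V)\le C(p_{12}+p_{22}+p_{r2})$.
\end{lemma}

\begin{proof}
Destination $d_2$ decodes $V$, computes $X_2$, draws independent noise
$\tilde Z\sim\CN(0,(1-\alpha^2)NI_k)$, and forms
\[
\tilde Y=\alpha\bigl(Y_{d_2}-g_{22}e^{j\theta_{22}}X_2\bigr)+g_{21}X_2+\tilde Z .
\]
Obtain $\tilde\theta$ from $\theta$ by replacing $(\theta_{11},\theta_{21},\theta_{r1})$
with $(\theta_{12},0,\theta_{r2})$. No input depends on the replaced phases or on the noise
at a destination. So, when formed with the true $X_2$, the vector $\tilde Y$ has the same
joint law with the sources as $Y_{d_1}$ has under $\tilde\theta$. Now $d_2$ applies to
$\tilde Y$ the decoder that $d_1$ uses for $\tilde\theta$. It thereby recovers both sources,
with error probability at most the sum of the two worst-case error probabilities. Apply
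Theorem~\ref{th:net}(a) to $d_2$ with $E=UV$.
\end{proof}

Theorem~\ref{th:net}(a) gives \eqref{eq:ic1}. Lemma~\ref{lem:sim}, applied once as stated
and once with the users exchanged, gives \eqref{eq:ic2}.

\subsection{Achievability}

The profiles are $Q_{d_1}=(p_{11},p_{21},p_{11}+p_{21})$ and
$Q_{d_2}=(p_{12},p_{22},p_{12}+p_{22})$. Under strong interference, $c_U,c_V,c_{UV}$ are
thus the right sides of \eqref{eq:ic1} and \eqref{eq:ic2}. Theorem~\ref{th:net}(b) and
Corollary~\ref{cor:sep} complete the proof.\qed

\begin{remark}\label{rem:sign}
In \cite{SAM}, strong interference is printed as $g_{11}\ge g_{12}$, $g_{22}\ge g_{21}$.
With that hypothesis the theorem is false. Let $g_{11}=2$, and let the other gains, both
powers and $N$ equal 1. Let $V$ be constant and $U$ uniform on four letters. With encoder 2
silent and $d_1$ undoing the phase, a point-to-point code delivers $U$, since $2<\log5$.
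But \eqref{eq:ic2} would require $2\le\log3$.
\end{remark}

\begin{remark}
The extra condition for separate coding cannot be dropped. Let $g_{12}=g_{21}=4$, and let
the other gains, both powers and $N$ equal 1. Let $U=V$ be uniform on eight letters. Since
$3<\log18$, Theorem~\ref{th:ic} gives reliable communication. However, a channel code that
delivers message $i$ to $d_i$ has both rates at most $C(1)=1$, and indices of total rate 2
cannot determine a source of entropy 3. The direct part for the IC in \cite{SAM} also uses
joint codes. For this network, separation over the whole region should therefore be read in
the operational sense of \cite{Tun,GEGP1}: the codewords are drawn independently of the
sources, but decoding is joint.
\end{remark}

\section{Interference Relay Channel}\label{sec:irc}

Put $q_1=p_{11}+p_{r1}$, $q_2=p_{22}+p_{r2}$ and $q_3=p_{12}+p_{22}+p_{r2}$. The following
is \cite[Theorem 6]{SAM}.

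\begin{theorem}[Reliable communication over a PI-IRC]\label{th:irc}
Assume that $g_{11}=\alpha g_{12}$ and $g_{r1}=\alpha g_{r2}$ with $0\le\alpha<1$, and that
\begin{gather}
q_1\le p_{1r},\qquad q_2\le p_{2r},\label{eq:irc1}\\
(1-\alpha^2)p_{12}\le\alpha^2p_{r2},\label{eq:irc2}\\
(1-\alpha^2)(p_{12}+p_{r2})+p_{22}\le p_{21}.\label{eq:irc3}
\end{gather}
Then the inequalities
\[
H(U|V)\le C(q_1),\qquad H(V|U)\le C(q_2),\qquad H(U,V)\le C(q_3)
\]
are necessary for reliable communication. Their strict forms are sufficient, even with
separate coding.
\end{theorem}

\subsection{Converse}

The first two inequalities are Theorem~\ref{th:net}(a) at $d_1$ and $d_2$. The third is
Lemma~\ref{lem:sim}.

\subsection{Achievability}

Since $q_1=\alpha^2(p_{12}+p_{r2})$, condition \eqref{eq:irc2} says that $q_1+q_2\ge q_3$,
and \eqref{eq:irc3} says that $q_1+p_{21}\ge q_3$. The latter gives
$p_{21}+p_{r1}\ge q_3-p_{11}\ge q_3-p_{12}=q_2$. With \eqref{eq:irc1}, it follows that each
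of
\begin{align*}
Q_r&=(p_{1r},\ p_{2r},\ p_{1r}+p_{2r}),\\
Q_{d_1}&=(q_1,\ p_{21}+p_{r1},\ q_1+p_{21}),\\
Q_{d_2}&=(p_{12}+p_{r2},\ q_2,\ q_3)
\end{align*}
is at least $(q_1,q_2,q_3)$. Hence $(c_U,c_V,c_{UV})=(C(q_1),C(q_2),C(q_3))$, and
Theorem~\ref{th:net}(b) applies. So does Corollary~\ref{cor:sep}, because
$C(q_1)+C(q_2)\ge C(q_1+q_2)\ge C(q_3)>H(U,V)$.\qed

\section{Conclusion}\label{sec:end}

The four theorems of \cite{SAM}, with the IC hypothesis corrected, follow from one converse
and one code. Random signs show that a destination can count only on the sum of the powers
it receives. The tree code shows that both sources reach every listener when these sums are
large enough at all listeners. The gain conditions make the two statements meet. Under
them, separate coding suffices for the three relay networks, and for the IC when
\eqref{eq:sep} holds.

\begin{remark}
The results also hold if the phases are i.i.d.\ uniform over links and time, each listener
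knows the phases of its incoming links, and error probabilities are averaged over the
phases. Three changes are needed. In the converse, the phases themselves cancel the cross
terms. In Lemma~\ref{lem:key}, condition on the phase sequence and let it be the only value
of $\theta$ and the only member of $\Phi$; rotating coordinates preserves all the Gaussian
laws used. In Lemma~\ref{lem:sim}, draw a fresh uniform sequence $\tilde\theta_{21}$ and
rotate the added term $g_{21}X_2$ by it.
\end{remark}

We make no claim about the optimal schemes outside the stated gain conditions.

\end{document}
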